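\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Heavy}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\lhat}{\widehat{\lambda}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\Tmix}{\mathsf{T_{mix}}}
\newcommand{\fw}{f_{\mathsf{win}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\fock}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}
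\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\begin{center}
{\bf\LARGE Wing Everything: The Effective Sample Size Is Exact\\[4pt] for All Label-Invariant Statistics}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A dependent sequence of length $n$ with autocorrelation time $\tau$ estimates averages as well as $n/\tau$ independent draws do. We prove that this rule holds, with the same constant, for every bounded statistic that ignores the names of the symbols, on an alphabet of any size. Given such a statistic of $N$ i.i.d.\ draws, we construct a windowed U-statistic of $(1+\epsilon)\tau N$ dependent observations whose mean squared error is no larger, up to an additive $N^{-A}$ for any fixed $A$. The guarantee holds for all distributions and all target values at once. The sequence need not be Markovian, and mixing is required only at a lag polynomially longer than $\tau$. It follows that, in the worst case, dependence costs exactly a factor $\tau$ in sample size for every label-invariant estimation problem. The theorem extends to statistics that distinguish $N^{1-\epsilon}$ types of symbols, and we show that it fails for $N^{1+\epsilon}$ types. The main ingredient is an approximation of the mean of an arbitrary invariant statistic by a polynomial of degree $N^{1-\Omega(1)}$. The construction is explicit, but we do not claim that it is computationally efficient.
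\end{abstract}

\section{Introduction}

How many independent observations is a dependent sample worth? The customary answer, in survey sampling \citep{kish} and in Monte Carlo \citep{geyer}, is the \emph{effective sample size}: divide $n$ by the factor by which dependence inflates the variance of an average. On a fixed alphabet, the central limit theorem carries this answer from averages to smooth functions of averages.

That argument is unavailable when the alphabet is as large as the sample, as it is in language modeling, ecology and genomics. Estimators of sample coverage \citep{good}, of support size and entropy \citep{vv,jvhw,wy}, and of the sorted distribution \citep{hjw} work by reading coincidences among rare symbols. They depend on joint events of high order, about which covariances appear to say little. Indeed, \citet{pmt} show that the Good--Turing estimator has constant bias on a simple Markov chain. Their \textsc{WingIt} estimator repairs it by using every observation while never comparing two that are close in time. They ask whether the logarithm in their rate is needed, whether $\alpha$-mixing can replace the Markov property, and what can be done for other functionals and for distribution estimation. Behind these questions is a general one. Can \emph{every} large-alphabet procedure be windowed, and what is the exact price?

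We answer this question for estimation of the marginal distribution and its functionals. Let $\X$ be a finite alphabet of any size, and let $X^n=(X_1,\ldots,X_n)$ be a random sequence in which each $X_t$ has the same unknown law $\pi$. Its \emph{autocorrelation time} is the smallest $\tau\geq 1$ such that
\begin{align}\label{eq:tau}
\Var\Big(\sum_{t\in I} g(X_t)\Big)\leq \tau\,|I|\,\Var_\pi(g)\quad\text{for all intervals } I\subseteq[n] \text{ and all } g:\X\to\mathbb{R}.
\end{align}
This quantity depends only on the laws of the pairs $(X_s,X_t)$. We also use the mixing coefficient
\begin{align*}
\alpha(s):=\max\big\{|\Pr(E\cap E')-\Pr(E)\Pr(E')| : t\geq 1,\ E\in\sigma(X_1,\ldots,X_t),\ E'\in\sigma(X_{t+s},\ldots,X_n)\big\}.
\end{align*}

Our benchmark is a statistic $f(Z^N)$ of $N$ i.i.d.\ draws $Z^N$ from $\pi$. It takes values in the closed unit ball $\Ball$ of a Euclidean space of any dimension. We call $f$ \emph{$q$-invariant} if $\X$ is partitioned into $q$ sets, called \emph{types}, such that $f$ is unchanged when the symbols are renamed by any permutation that preserves each type. The case $q=1$ consists of the label-invariant statistics, which include the estimators of symmetric properties cited above. At the other extreme, every statistic is $|\X|$-invariant. Our goal is a statistic of $X^n$ that is as accurate as $f(Z^N)$ at every $\pi$, with $n$ as close to $\tau N$ as possible.

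\subsection{Related work}

The closest line of work begins with \citet{pmt}, who estimate the missing mass of a Markov trajectory at rate $\Tmix/n$ up to a logarithm, where $\Tmix$ is the total variation mixing time. \citet{skorski} removes this logarithm by using long blocks with short buffers, and settles their variance conjecture. \citet{nmp25,nmp26} extend windowing to count probabilities of exponentially $\alpha$-mixing sequences and to next-token functionals. \citet{eriksson} studies unseen species with set-valued observations. Each of these analyses uses the form of its estimand. For testing transition matrices, \citet{ddg} and \citet{wk} invoke i.i.d.\ testers as black boxes.

The role of the autocorrelation time is classical for averages, where it also governs tail bounds for reversible chains \citep{lp}, and for chi-squared tests on a fixed alphabet \citep{rs,ta}. Work on pseudorandomness asks when a symmetric function can be applied to an expander walk \emph{without modification} \citep{cpt,gv}. The resulting bounds deteriorate with the number of labels, and Section~\ref{sec:idea} shows why they must. We are not aware of a published result that gives the autocorrelation time as the exact price for a general class of nonlinear statistics, uniformly in the alphabet.

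Our construction borrows several tools. Approximating a functional by a polynomial and estimating the polynomial without bias goes back to \citet{lns}. It was developed for discrete distributions by \citet{jvhw} and \citet{wy}, and combined with localization by a pilot sample in \citet{hjw}. Those papers approximate a function of one probability at a time, whereas we must approximate an arbitrary function of the whole sample. For this we use ideas from the study of approximate degree \citep{paturi}. In particular, we use the output law of quantum counting \citep{bhmt} as a polynomial kernel, in the spirit of \citet{bbcmw} and \citet{dw}. No quantum background is needed. We also use U-statistics \citep{hoeffding} and the median of means \citep{ny}.

\subsection{Contributions and organization}

\begin{itemize}
\item Section~\ref{sec:idea} identifies the degree of a statistic as the obstacle to windowing it. Section~\ref{sec:method} removes this obstacle and constructs a windowed version $\fw$ of any invariant statistic $f$.
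\item Theorem~\ref{thm:main} in Section~\ref{sec:theory} shows that $\fw(X^n)$ matches the risk of $f(Z^N)$ at every $\pi$ once $n\geq(1+\epsilon)\tau N$. We deduce a sharp comparison of minimax risks, and consequences for Markov chains and for distribution estimation.
\item Theorem~\ref{thm:limits} in Section~\ref{sec:limits} shows that the amount of symmetry we assume is the right one. Without any symmetry, the effective sample size can be wrong by an arbitrary factor, even for a reversible chain with a constant spectral gap.
\end{itemize}
Proofs are in Section~\ref{sec:proofs}, with two technical lemmas in Appendix~\ref{sec:lemmas}.

\paragraph{Notation:} We write $[n]=\{1,\ldots,n\}$, $\Nz=\{0,1,\ldots\}$ and $(m)_r=m(m-1)\cdots(m-r+1)$. Maxima and minima are denoted by $\vee$ and $\wedge$. For a vector $y$ and a set $S$, put $y(S)=\sum_{x\in S}y_x$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell_1$ norm of a signed measure. The parameters $\epsilon$ and $A$ are fixed, implied constants depend only on them, and $N$ is always large in terms of them. A quantity is \emph{negligible}, written $\negl$, if it is bounded by a function of $(N,\epsilon,A)$ that decays faster than every power of $N$.

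\section{From averages to arbitrary statistics: Revisiting windowing}\label{sec:idea}

The usual way to reuse an i.i.d.\ procedure is to keep every $s$-th observation. This is wasteful even for the sticky chain with transition matrix $\omega I+(1-\omega)\mathbf{1}\pi^\top$ and constant $\omega\in(0,1)$. Let $\pi$ be uniform on $N^2$ symbols. Among $N$ independent draws, the expected number of equal pairs is below $1/2$. Among $N$ observations spaced $s$ apart, it is at least $(N-1)\omega^s$. So $s$ must be of order $\log N$, although $\tau$ is bounded.

Windowing avoids the waste. Cut the sequence into $m$ long blocks separated by short gaps, and suppose for now that their empirical distributions $\mu_1,\ldots,\mu_m$ are independent. The average of $\langle\mu_i,\mu_j\rangle$ over $i\neq j$ is unbiased for $\sum_x\pi_x^2$. Each block enters it linearly, so its variance depends only on the means and covariances of the $\mu_j$, which Eq.~\eqref{eq:tau} controls. The same reasoning applies to any polynomial in $\pi$ whose degree is much smaller than $m$.

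The mean $\EE f(Z^N)$ is a polynomial in $\pi$, but its degree is $N$. The blocks must be much longer than $\tau$, so that $m\ll N$. We therefore need to lower the degree without changing the mean or the variance, and this is where symmetry enters. An invariant statistic sees the rare symbols only through counts, such as the number of symbols that occur three times. Discarding a small random fraction of the sample blurs these counts, and a blurred function of a count in $[0,R]$ is close to a polynomial of degree much less than $R$. A pilot sample lets us group the symbols so that each count is either blurred or so small that it can be recovered exactly at low degree.

\section{Methodology: The windowed version of a statistic}\label{sec:method}

Fix $\epsilon\in(0,1)$, an integer $A\geq1$, and a $q$-invariant statistic $f$ with $q\leq N^{1-\epsilon}$. Set
\begin{align}\label{eq:constants}
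h=\frac{\epsilon}{20},\quad \Gamma=\sqrt{800/h},\quad C_0=(16\Gamma/h)^2,\quad \delta=\frac{\epsilon}{32C_1},\quad \gamma=\frac{\delta}{2},\quad c=\frac{\epsilon\gamma}{64},
\end{align}
where $C_1\geq1$ is the constant of Lemma~\ref{lem:default}, which depends only on $h$.

\subsection{A first step: Hashing, blocking and smoothing}

We begin by passing to an alphabet of polynomial size. Let $\Y=[q]\times[N^{A+3}]$, with types $\{i\}\times[N^{A+3}]$. A random hash sends each symbol of $\X$, independently, to a uniform symbol of the corresponding type in $\Y$. The \emph{pattern} of a sequence records the type of each entry and which entries are equal. By invariance, $f$ depends only on the pattern. Define $f':\Y^N\to\Ball$ to take the same value on the same pattern, and the value $0$ on patterns that do not occur in $\X^N$.

Next put
\begin{align*}
m=\lfloor N^{1-2c}\rfloor,\quad w=\lceil nN^{c-1}\rceil,\quad \ell=\lfloor n/m\rfloor-w,\quad N'=\frac{1+h}{1-h}N,\quad \kappa=N^{-A-2}.
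\end{align*}
Take $m$ consecutive blocks of length $\ell$, leaving out a window of length $w$ after each. Let $\mu_j$ be the empirical distribution of the hashed symbols in block $j$, let $\mathsf{u}$ be uniform on $\Y$, and set
\begin{align*}
Y_j=N'\big((1-\kappa)\mu_j+\kappa\,\mathsf{u}\big).
\end{align*}
Given the hash, these vectors have a common mean $\lambda=N'\pi'$, where $\pi'$ is a distribution on $\Y$.

Finally, we smooth the statistic. For a count vector $M'\in\Nz^\Y$, let $F_0(M')$ be the mean of $f'$ over $N$ draws without replacement from the multiset $M'$, with $F_0(M')=0$ if $M'(\Y)<N$. Define
\begin{align}\label{eq:F}
F(M)=\EE[F_0(M')\mid M],\quad\text{where } M'_x\sim\Bin(M_x,1-h)\text{ independently.}
\end{align}
In the analysis, $M$ will be a fictitious sample with independent entries $M_x\sim\Poi(\lambda_x)$.

\subsection{Lowering the degree}\label{sec:degree}

\paragraph{The pilot.} Let $K$ be the smallest odd integer with $K\geq\delta\log N$, and let $b=\lfloor hm/K\rfloor$. Split the first $Kb$ blocks into $K$ consecutive batches of size $b$. For $S\subseteq\Y$, let $\lhat_S$ be the median of the $K$ batch means of $Y_j(S)$, and write $\lhat_x=\lhat_{\{x\}}$. Set
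\begin{align*}
J=\lceil N^{4c}\rceil,\qquad \Heavy=\{x:\lhat_x>J/2\},\qquad R_S=\big\lceil 8(\lhat_S\vee N^{\epsilon/2})\big\rceil\ \text{ for each type } S.
\end{align*}
Symbols outside $\Heavy$ are called \emph{light}. Each light symbol has a \emph{default count}
\begin{align}\label{eq:default}
a_x=a(\lhat_x),\quad\text{where } a(y):=\lfloor(1-h)y\rfloor\cdot\ind{y\geq C_0K}.
\end{align}

\paragraph{Categories.} A \emph{category} is a triple $\iota=(S,a,j)$, where $S$ is a type, $a,j\in\{0,\ldots,J\}$ and $(a,j)\neq(0,0)$. Its size is
\begin{align*}
\Phi_\iota(M)=\#\{x\in S\setminus\Heavy: a_x=a,\ M_x=j\}.
\end{align*}
Call $\iota$ \emph{smooth} if $\Bin(j,1-h)$ gives mass at least $N^{-\epsilon/8}$ to $a$, and \emph{rough} otherwise. Let $\eta_\iota=N^{-\epsilon/8}$ in the first case and $\eta_\iota=0$ in the second. In both cases $\Bin(j,1-h)$ is a mixture of the point mass at $a$, with weight $\eta_\iota$, and some distribution $\nu_\iota$.

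Suppose that $M_x\leq J$ for all light $x$. We can then generate the light entries of $M'$ in Eq.~\eqref{eq:F} as follows. Each symbol in category $\iota$ is reset to its default with probability $\eta_\iota$, and otherwise draws from $\nu_\iota$. A light symbol in no category has $M'_x=0=a_x$. The numbers $s_\iota$ of symbols that draw from $\nu_\iota$ are independent, with laws $P_\iota(\Phi_\iota,\cdot):=\Bin(\Phi_\iota,1-\eta_\iota)$. Since $F_0$ is invariant under permutations within types, it does not matter \emph{which} symbols of a given type and default make these draws. The conditional mean of $F_0(M')$ is therefore a function $F_1(M_\Heavy,s)\in\Ball$, determined by $f$ and the pilot. Set $F_1=0$ at vectors $s$ that cannot occur. We have shown that
\begin{align}\label{eq:rep}
F(M)=\sum_{s}F_1(M_\Heavy,s)\prod_\iota P_\iota(\Phi_\iota(M),s_\iota)\quad\text{whenever } \max_{x\notin\Heavy}M_x\leq J.
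\end{align}

\paragraph{The polynomial.} For $\iota=(S,a,j)$, let $Q_\iota$ be the kernel of Lemma~\ref{lem:kernel} with parameters $(R_S,\eta_\iota)$. It approximates $P_\iota$ and is a polynomial in its first argument. For all $M$, define
\begin{align}\label{eq:G}
G(M)=\sum_{s}F_1(M_\Heavy,s)\prod_\iota Q_\iota(\Phi_\iota(M),s_\iota).
\end{align}
This sum is finite and $G$ is bounded, so its Poisson transform
\begin{align*}
\widehat G(z)=\sum_{M\in\Nz^\Y}G(M)\prod_{x\in\Y}\frac{e^{-z_x}z_x^{M_x}}{M_x!}
\end{align*}
is entire. Expand $\widehat G$ around $(\lhat_x)_{x\in\Y}$ and keep the terms of degree at most $L=\lceil\log^3N\rceil$ in each variable. Call the resulting polynomial $\Theta$.

\subsection{Averaging over blocks}

Let $\mathcal{B}$ index the $m'=m-Kb$ blocks not used by the pilot. Write $\nabla^r\Theta(z)$ for the $r$-th derivative, viewed as a symmetric $r$-linear map, and define
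\begin{align}\label{eq:U}
U=\sum_{I\subseteq\mathcal{B}}\frac{1}{(m')_{|I|}}\,\nabla^{|I|}\Theta(0)\big[(Y_j)_{j\in I}\big].
\end{align}
This is the U-statistic for $\Theta(\lambda)$. As in \textsc{WingIt}, two nearby observations never appear in the same product. We set $U=0$ instead if some $R_S$ exceeds $40N$ or if $\deg\Theta>hm$. Finally, $\fw(X^n)$ is the Euclidean projection of $U$ onto $\Ball$, averaged over the hash. It is determined by $f$, its types, $n$, $\epsilon$ and $A$.

\section{Theoretical results on the effective sample size}\label{sec:theory}

\subsection{Risk guarantee for the windowed statistic}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$ and an integer $A\geq1$, and let $c=c(\epsilon)>0$ be as in Eq.~\eqref{eq:constants}. There is $N_0=N_0(\epsilon,A)$ such that the following holds for all $N\geq N_0$, all finite alphabets $\X$, and all $q$-invariant $f:\X^N\to\Ball$ with $q\leq N^{1-\epsilon}$. If $X^n$ has marginals $\pi$ and satisfies
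\begin{subequations}
\begin{align}
n&\geq(1+\epsilon)\,\tau N,\label{eq:cond-tau}\\
\alpha\big(\lceil nN^{c-1}\rceil\big)&\leq N^{-30A},\label{eq:cond-alpha}
\end{align}
\end{subequations}
then
\begin{align}\label{eq:main}
\EE\|\fw(X^n)-v\|^2\leq\EE\|f(Z^N)-v\|^2+N^{-A}\quad\text{for every } v\in\Ball.
\end{align}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:pf-main}. We make three comments on it.

First, the bound holds at each $\pi$ and for each $v$. Taking $v=\theta(\pi)$ for any functional $\theta$ shows that $\fw$ inherits every mean squared error guarantee of $f$, whether worst-case, local or adaptive. The statistic need not be additive over symbols, stable or smooth. It may, for instance, be a plug-in of the profile maximum likelihood distribution \citep{ados}. If $f$ is a test with error probability $\beta$ at $\pi$, then thresholding $\fw$ at $1/2$ gives error probability at most $4\beta+4N^{-A}$.

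Second, the sample size is governed by pairwise correlations alone. The lag in Eq.~\eqref{eq:cond-alpha} is at least $\tau N^c$, and below this lag dependence of higher order is unrestricted. The condition holds whenever $\alpha(s)\leq s^{-30A/c}$ for all $s$. It also holds when the data consist of independent clusters of size at most $\tau N^c$. If the observations within each cluster are pairwise independent, then $\tau=1$. Such a sample is then asymptotically as good as an i.i.d.\ sample of the \emph{same length}, even for statistics that depend on coincidences of high order.

Third, the construction does not use $\tau$ or $\alpha$. An upper bound on $\tau$ is needed only to choose the benchmark size $N$. For Markov chains the conditions take a familiar form.

\begin{corollary}\label{cor:markov}
Let $X_t$ be a fixed function of the state at time $t$ of a stationary finite Markov chain. Suppose the transition operator has norm $\omega<1$ on mean-zero functions in $L^2$ of the stationary law. For $f$ as in Theorem~\ref{thm:main} and $N\geq N_0(\epsilon,A)$, the bound~\eqref{eq:main} holds whenever
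\begin{align*}
n\geq(1+\epsilon)\,\frac{1+\omega}{1-\omega}\,N.
\end{align*}
Without any assumption on $\omega$, it holds whenever $n\geq14(1+\epsilon)\Tmix N$.
\end{corollary}

For a reversible chain, $1-\omega$ is the absolute spectral gap. On a bounded-degree expander the first condition asks for $O(N)$ steps, although the mixing time grows with the number of states.

\subsection{Minimax risks}

Let $\Pcal$ be a family of distributions that is closed under type-preserving permutations, and let $\theta:\Pcal\to\Ball$ be invariant under them. Write $\mathfrak{M}_{\mathsf{iid}}(N)$ for the minimax mean squared error of estimating $\theta$ from $N$ i.i.d.\ draws. For positive integers $n$ and $T$, put $N=\lfloor n/((1+\epsilon)T)\rfloor$. Write $\mathfrak{M}_{\mathsf{dep}}(n,T)$ for the minimax risk over all sequences with marginal law in $\Pcal$ that satisfy $\tau\leq T$ and Eq.~\eqref{eq:cond-alpha}.

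\begin{corollary}\label{cor:minimax}
If $N\geq N_0$ and there are at most $N^{1-\epsilon}$ types, then
\begin{align*}
\mathfrak{M}_{\mathsf{iid}}\Big(\Big\lceil\frac nT\Big\rceil\Big)\;\leq\;\mathfrak{M}_{\mathsf{dep}}(n,T)\;\leq\;\mathfrak{M}_{\mathsf{iid}}\Big(\Big\lfloor\frac{n}{(1+\epsilon)T}\Big\rfloor\Big)+N^{-A}.
\end{align*}
\end{corollary}

The lower bound comes from repeating each independent draw $T$ times. So this trivial form of dependence is asymptotically the worst one for every invariant problem, including problems whose i.i.d.\ risk is not known. Where that risk is known, the answer can be read off. For example, the entropy of a distribution on $k$ symbols has i.i.d.\ minimax risk of order $(k/(N\log k))^2+(\log^2k)/N$ when $N$ is at least of order $k/\log k$ \citep{jvhw,wy}. Rescaling by $\log k$ shows that the same formula holds under dependence with $N$ replaced by $n/T$. Corollary~\ref{cor:minimax} applies equally to non-additive targets, such as the sorted probability vector, the R\'enyi entropies, or the distance to any label-invariant class of distributions.

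\subsection{Estimating the distribution itself}

An estimator $\widehat\pi$ of $\pi$ is \emph{equivariant} if renaming the symbols of the sample renames the coordinates of $\widehat\pi$ in the same way. Good--Turing smoothing and the competitive estimators of \citet{os} have this property.

\begin{corollary}\label{cor:dist}
Let $\widehat\pi(Z^N)$ be equivariant. There is an estimator $\widetilde\pi(X^n)\in[0,1]^\X$ such that, for $N\geq N_0$ and under Eqs.~\eqref{eq:cond-tau} and~\eqref{eq:cond-alpha},
\begin{align*}
\EE\sum_{x\in\X}\big(\sqrt{\widetilde\pi_x}-\sqrt{\pi_x}\big)^2\leq\EE\sum_{x\in\X}\big(\sqrt{\widehat\pi_x}-\sqrt{\pi_x}\big)^2+|\X|\,N^{-A}.
\end{align*}
\end{corollary}

On alphabets of polynomial size, competitive guarantees in Hellinger loss thus carry over to dependent data at the effective sample size.

\section{How much symmetry is needed?}\label{sec:limits}

Theorem~\ref{thm:main} covers \emph{all} bounded statistics when $|\X|\leq N^{1-\epsilon}$, since each symbol can then be its own type. The next result shows that the exponent cannot be raised above $1$.

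\begin{theorem}\label{thm:limits}
In each part below there is a family $\Pcal$ of distributions, a parameter $\theta:\Pcal\to\{0,1\}$, and a sequence $X^n$ with marginals $\pi$ for each $\pi\in\Pcal$, having the stated properties.

\noindent(a) Fix $\epsilon\in(0,1)$ and an integer $\Lambda\geq1$. Along a sequence $N\to\infty$, we have $|\X|\leq N^{1+\epsilon}$, $n=\Lambda N$, $\tau=1$ and $\alpha(\lceil N^\epsilon\rceil)=0$. The minimax risk is $o(1)$ from $Z^N$, and at least $1/4-o(1)$ from $X^n$.

\noindent(b) There is a universal $\omega_0<1$ such that, for every $n$, the sequences can be taken to be stationary reversible Markov chains with $\omega\leq\omega_0$. The minimax risk is at most $1/n$ from two i.i.d.\ draws, and equals $1/4$ from $X^n$.
\end{theorem}

Theorem~\ref{thm:limits} is proved in Section~\ref{sec:pf-limits}. In part (a), $\epsilon$ may be smaller than any given $c$. Hence Theorem~\ref{thm:main} fails for $N^{1+\epsilon}$ types, whatever constant replaces $1+\epsilon$ in Eq.~\eqref{eq:cond-tau} and whatever positive exponent replaces $c$.

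\begin{remark}
Some mixing is also necessary. For a prime $p\geq n$ and independent uniform $u,u'\in\FF_p$, the sequence $X_t=u+tu'$ is pairwise independent, and its entries are all distinct with probability at least $1-1/p$. After a random renaming of the symbols, it carries almost no information about the support size $p$. Yet $O(\sqrt p)$ independent draws determine $p$ within a constant factor with high probability.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary reductions and notation}

We condition on the hash until the last step of the proof of Theorem~\ref{thm:main}. The hashed sequence still satisfies Eqs.~\eqref{eq:tau} and~\eqref{eq:cond-alpha}. By construction,
\begin{align}\label{eq:sizes}
|\Y|\leq N^{A+4},\qquad \lambda(\Y)=N'\leq2N,\qquad \min_x\lambda_x\geq N^{-2A-5}.
\end{align}
In particular, union bounds over symbols, types and categories preserve negligibility.

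Under $\alpha$-mixing, the blocks need not be close to independent. We will only need their first two conditional moments. Put $\sigma=(1-3h)m$.

\begin{lemma}\label{lem:mart}
On an enlarged probability space, there are vectors $\widetilde Y_1,\ldots,\widetilde Y_m$, adapted to a filtration $(\Fil_j)$, that all equal $Y_1,\ldots,Y_m$ with probability $1-O(N^{-A-1})$ and satisfy
\begin{align}\label{eq:mart}
\widetilde Y_j\geq0,\qquad \widetilde Y_j(\Y)=N',\qquad \EE[\widetilde Y_j\mid\Fil_{j-1}]=\lambda,\qquad \Cov(\widetilde Y_j\mid\Fil_{j-1})\preceq\sigma\diag(\lambda).
\end{align}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:tau}, $\Cov(Y_j)\preceq\sigma_0\diag(\lambda)$ with $\sigma_0=N'\tau/\ell$. Since $n\geq N$, we have $\ell=(1-o(1))n/m$. Eq.~\eqref{eq:cond-tau} then gives
\begin{align*}
\sigma_0\leq\frac{(1+o(1))(1+h)}{(1-h)(1+20h)}\,m\leq(1-4h+o(1))\,m\leq\sigma-1.
\end{align*}
Attach to each block an independent coin with probability $\kappa$ of heads, and let $\Fil_j$ be generated by the first $j$ blocks and coins. Define
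\begin{align*}
\beta_j=\EE[Y_j-\lambda\mid\Fil_{j-1}],\qquad \Sigma_j=\EE[(Y_j-\lambda)(Y_j-\lambda)^\top\mid\Fil_{j-1}].
\end{align*}
Let $E_j\in\Fil_{j-1}$ be the event that all entries of $\beta_j$ and of $\Sigma_j-\EE\Sigma_j$ are at most $\zeta:=N^{-4A-10}$ in absolute value.

We use the inequality $|\Cov(V,V')|\leq4\|V\|_\infty\|V'\|_\infty\,\alpha(w)$ for bounded functions of a past and a future separated by lag $w$ \citep{ibragimov}. For a function $V$ of block $j$, taking $V'$ to be the sign of $\EE[V\mid\Fil_{j-1}]-\EE V$ gives $\EE|\EE[V\mid\Fil_{j-1}]-\EE V|\leq4\|V\|_\infty\alpha(w)$. There are at most $2|\Y|^2$ entries, each with $\|V\|_\infty\leq4N^2$. By Markov's inequality,
\begin{align*}
\sum_{j=1}^m\Pr(E_j^c)\leq32\,m|\Y|^2N^2\alpha(w)/\zeta\leq32N^{6A+21-30A}=O(N^{-A-1}).
\end{align*}

Off $E_j$, set $\widetilde Y_j=\lambda$. On $E_j$, set $\widetilde Y_j=Y_j$ if coin $j$ shows tails, and $\widetilde Y_j=\lambda-(1-\kappa)\beta_j/\kappa$ if it shows heads. The last vector is nonnegative because $\zeta/\kappa\leq\min_x\lambda_x$, and has mass $N'$ because $\beta_j(\Y)=0$. The conditional mean of $\widetilde Y_j$ is exactly $\lambda$. On $E_j$, its conditional covariance is at most
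\begin{align*}
\Sigma_j+\beta_j\beta_j^\top/\kappa\preceq\EE\Sigma_j+|\Y|(\zeta+\zeta^2/\kappa)I\preceq(\sigma_0+1)\diag(\lambda),
\end{align*}
by Eq.~\eqref{eq:sizes}. Finally, some coin shows heads with probability at most $m\kappa\leq N^{-A-1}$.
\end{proof}

The loss is at most $4$, so replacing each $Y_j$ by $\widetilde Y_j$ changes the risk by $O(N^{-A-1})$. We make this replacement from now on, drop the tildes, and write $\xi_j=Y_j-\lambda$.

Let $M$ have independent entries $M_x\sim\Poi(\lambda_x)$, independently of the data, and let $\EE_M$ denote expectation over $M$ alone. For an entire function $g$ of $(z_x)_{x\in\Y}$ and $\rho\in(0,1]$, define, in multi-index notation,
\begin{align}\label{eq:fock}
\fock{g}_\rho^2=\sum_{\mathbf r\in\Nz^\Y}\rho^{|\mathbf r|}\,\frac{\lambda^{\mathbf r}}{\mathbf r!}\,\|\partial^{\mathbf r}g(\lambda)\|^2.
\end{align}
For a symbol $x$ and a type $S$, put
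\begin{align*}
u_x=\Gamma\sqrt{K(\lambda_x\vee K)},\qquad \lbar_S=\lambda(S)\vee N^{\epsilon/2}.
\end{align*}
Since $q\leq N^{1-\epsilon}$, we have $\sum_S\lbar_S\leq3N$. Call $x$ \emph{misplaced} if $|\lhat_x-\lambda_x|>u_x$. Call the pilot \emph{good} if
\begin{itemize}
\item[(P1)] $|\lhat_S-\lambda(S)|\leq\sqrt{\lambda(S)}\,\log N$ whenever $S$ is a type or a singleton, and
\item[(P2)] each type $S$ contains at most $\lbar_SN^{-\delta}$ misplaced symbols.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

The proof combines four lemmas, of which Lemma~\ref{lem:G} is the central one.

\begin{lemma}\label{lem:pilot}
The pilot is good with probability $1-\negl$.
\end{lemma}

\begin{lemma}\label{lem:G}
For a good pilot, we have $\sum_SR_S\leq40N$, the function $G$ is a finite sum of bounded functions of at most $48N/J$ coordinates each, and $\EE_M\|G(M)-F(M)\|^2\leq\negl$.
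\end{lemma}

\begin{lemma}\label{lem:taylor}
Every bounded function $G$ satisfies $\fock{\widehat G}_1^2\leq\EE_M\|G(M)\|^2$. For a good pilot, its truncation $\Theta$ satisfies $\fock{\Theta-\widehat G}_{1-h}\leq\negl\cdot\fock{\widehat G}_1$.
\end{lemma}

\begin{lemma}\label{lem:U}
If $\deg\Theta\leq hm$, then the statistic~\eqref{eq:U} satisfies $\EE[\|U-v\|^2\mid\Fil_{Kb}]\leq\fock{\Theta-v}_{1-h}^2$.
\end{lemma}

Assume these lemmas for now, and condition on a good pilot. If a function does not depend on $M_x$, then neither its Poisson transform nor the truncation of that transform depends on $z_x$. Lemma~\ref{lem:G} therefore gives
\begin{align*}
\deg\Theta\leq48LN/J=O(N^{1-4c}\log^3N)\leq hm,
\end{align*}
so $U$ is given by Eq.~\eqref{eq:U}. Lemma~\ref{lem:G} also gives $\EE_M\|G(M)\|^2\leq2$. Applying Lemma~\ref{lem:U}, then Lemma~\ref{lem:taylor} to $G$ and to $G-v$, and then Lemma~\ref{lem:G}, we obtain
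\begin{align*}
\EE[\|U-v\|^2\mid\Fil_{Kb}]^{1/2}&\leq\fock{\Theta-\widehat G}_{1-h}+\fock{\widehat G-v}_1\\
&\leq\negl+\big(\EE_M\|G(M)-v\|^2\big)^{1/2}\leq\negl+\big(\EE_M\|F(M)-v\|^2\big)^{1/2}.
\end{align*}
Projection onto $\Ball$ does not increase the distance to $v$. By Lemmas~\ref{lem:mart} and~\ref{lem:pilot}, the risk of the projected statistic, given the hash, is at most $\EE_M\|F(M)-v\|^2+O(N^{-A-1})$.

It remains to compare $F$ with $f$. The vector $M'$ in Eq.~\eqref{eq:F} consists of the counts of $\Poi((1+h)N)$ i.i.d.\ draws from $\pi'$. There are fewer than $N$ draws with negligible probability. Otherwise, $N$ of them chosen without replacement form an i.i.d.\ sample $Z'^N$ from $\pi'$. By Jensen's inequality,
\begin{align*}
\EE_M\|F(M)-v\|^2\leq\EE\|f'(Z'^N)-v\|^2+\negl.
\end{align*}
We may generate $Z'^N$ by hashing $Z^N$ and then replacing each entry by a uniform one with probability $\kappa$. Over the random hash, the pattern changes with probability at most $N^2/N^{A+3}+N\kappa=2N^{-A-1}$. If it does not change, then $f'(Z'^N)=f(Z^N)$. Averaging over the hash and using Jensen's inequality again gives
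\begin{align*}
\EE\|\fw(X^n)-v\|^2\leq\EE\|f(Z^N)-v\|^2+O(N^{-A-1}),
\end{align*}
which implies Eq.~\eqref{eq:main} for large $N$. \qed

\subsubsection{Proof of Lemma~\ref{lem:pilot}}

Since $b\geq hm/(2K)$, Eq.~\eqref{eq:mart} shows that a batch mean of $Y_j(S)$ has mean $\lambda(S)$ and variance at most $(2K/h)\lambda(S)$, conditionally on earlier batches. By Chebyshev's inequality, it violates the bound in (P1) with conditional probability at most $2K/(h\log^2N)$. The median violates the bound only if more than half of the batches do. This has probability at most
\begin{align*}
2^K\Big(\frac{2K}{h\log^2N}\Big)^{K/2}=\exp\big(-\Omega(\log N\cdot\log\log N)\big)=\negl,
\end{align*}
and (P1) follows by a union bound.

For (P2), we must allow for dependence between the errors at different symbols. Fix a type $S$ and put $t=\lbar_SN^{-3\delta}$. Say that $x$ \emph{fails} a batch if its batch mean differs from $\lambda_x$ by more than $u_x$. We claim that, for any set $D\subseteq S$ determined before a batch begins, with probability $1-\negl$,
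\begin{align}\label{eq:claim}
\#\{x\in D: x\text{ fails the batch}\}\leq\frac{|D|\wedge\lbar_S}{400}+t.
\end{align}

Let $\psi(y)=y^2$ for $|y|\leq1$ and $\psi(y)=2|y|-1$ otherwise. Then $|\psi'|\leq2$ and $\psi(y+y')\leq\psi(y)+\psi'(y)y'+y'^2$. Number the blocks of the batch from $1$ to $b$, and set
\begin{align*}
W_i=\sum_{x\in D}\psi\Big(\frac{1}{b\,u_x}\sum_{j\leq i}\xi_{j,x}\Big).
\end{align*}
The left side of Eq.~\eqref{eq:claim} is at most $W_b$. The conditional means of the increments of $W$ sum to at most
\begin{align*}
\sum_{x\in D}\frac{\sigma\lambda_x}{b\,u_x^2}\leq\sum_{x\in D}\frac{\lambda_x}{400(\lambda_x\vee K)}\leq\frac{|D|\wedge\lbar_S}{400}.
\end{align*}
As $u_x\geq1$, we also have $|W_i-W_{i-1}|\leq2(Y_i(S)+\lambda(S))/b\leq\Delta$, where $\Delta:=8N/b=O(N^{2c}\log N)$. The first of these bounds has conditional mean $4\lambda(S)/b$. So the conditional variances of the increments sum to at most $4\Delta\lbar_S$.

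The inequality of \citet{freedman} states that a martingale started at zero, with increments bounded by $\Delta'$ and total conditional variance at most $V$, exceeds $t$ with probability at most $\exp(-t^2/(2V+2\Delta't/3))$. Taking $\Delta'=2\Delta$, we find that Eq.~\eqref{eq:claim} fails with probability at most
\begin{align*}
\exp\Big(-\frac{\lbar_SN^{-6\delta}}{10\Delta}\Big)=\negl,
\end{align*}
because $\lbar_S\geq N^{\epsilon/2}$ and $6\delta+2c<\epsilon/4$. This proves the claim.

Now fix a set of $(K+1)/2$ batches. Apply the claim to them in chronological order, with $D$ equal to the set of symbols of $S$ that have failed all the previous ones. With probability $1-\negl$, at most $20^{-K}\lbar_S+2t$ symbols fail all of these batches. A misplaced symbol fails every batch in some such set, and there are at most $2^K\leq4N^\delta$ sets. The number of misplaced symbols in $S$ is thus at most $10^{-K}\lbar_S+8N^{-2\delta}\lbar_S\leq N^{-\delta}\lbar_S$. A union bound over the sets of batches and the types completes the proof. \qed

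\subsubsection{Proof of Lemma~\ref{lem:G}}

\paragraph{Consequences of a good pilot.} By (P1), $4\lbar_S\leq R_S\leq13\lbar_S$, and so $\sum_SR_S\leq40N$. Also by (P1), symbols in $\Heavy$ have $\lambda_x\geq J/4$ and light symbols have $\lambda_x\leq3J/4$. In particular, $|\Heavy|\leq8N/J$.

If $\lambda_x<1$ and $x$ is not misplaced, then $\lhat_x\leq1+\Gamma K<C_0K$, and so $a_x=0$. By (P2), a type $S$ therefore has at most $2\lbar_S\leq R_S$ light symbols with $a_x\neq0$. Every symbol in a category has $a_x\neq0$ or $M_x\geq1$, according to the category. Hence
\begin{align}\label{eq:range}
\Phi_\iota(M)\leq R_S\vee M(S)\quad\text{for every category $\iota$ of type $S$.}
\end{align}

\paragraph{Counting coordinates.} Since $R_S\geq N^{\epsilon/2}$, we have $N^{-\epsilon/8}\geq R_S^{-1/4}$, and Lemma~\ref{lem:kernel} applies. Each kernel of type $S$ has degree at most $D_S=R_S^{1-\gamma/2}\log^4N\leq R_SN^{-16c}\log^4N$. There are at most $(J+1)^2$ categories of this type, and
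\begin{align}\label{eq:degree}
(J+1)^2D_S\leq R_S/J.
\end{align}
So $G$ is a polynomial of total degree at most $40N/J$ in the sizes $\Phi_\iota$, and its coefficients are bounded functions of $M_\Heavy$. Each $\Phi_\iota$ is a sum of indicators that involve one coordinate apiece. Expanding, each term of $G$ involves at most $40N/J+|\Heavy|\leq48N/J$ coordinates.

\paragraph{The typical event.} Let $\mathcal{E}$ be the event that
\begin{itemize}
\item[(i)] $M_x\leq J$ for every light $x$;
\item[(ii)] $M(S)\leq R_S$ for every type $S$;
\item[(iii)] every type $S$ has at most $12\lbar_SN^{-\delta}$ symbols with $|M_x-\lambda_x|>u_x$.
\end{itemize}
Recall the Poisson tail bound $\Pr\{|\Poi(y)-y|\geq u\}\leq2\exp(-u^2/(2y+2u/3))$. It shows that (i) and (ii) fail with negligible probability. For (iii), we have
\begin{align*}
\Pr\{|M_x-\lambda_x|>u_x\}\leq2\lambda_xe^{-K}.
\end{align*}
For $\lambda_x\geq1$ this follows from the tail bound at $u=3\sqrt{K(\lambda_x\vee K)}\leq u_x$. For $\lambda_x<1$ it follows from $\Pr\{M_x\geq3K\}\leq\lambda_x^{3K}/(3K)!$. The count in (iii) is thus a sum of independent indicators with mean at most $2\lbar_SN^{-\delta}$. Such a sum exceeds a level $t$ of at least six times its mean with probability at most $2^{-t}$. Since $\lbar_SN^{-\delta}\geq N^{\epsilon/4}$, we conclude that $\Pr(\mathcal{E}^c)\leq\negl$.

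Suppose $\mathcal{E}$ holds, and consider a light symbol that is not misplaced and has $|M_x-\lambda_x|\leq u_x$. By Lemma~\ref{lem:default}, $\Bin(M_x,1-h)$ gives its default mass at least
\begin{align*}
\frac{e^{-C_1K}}{J+1}\geq\frac{e^{-2C_1}N^{-\epsilon/32}}{J+1}\geq N^{-\epsilon/8}.
\end{align*}
This symbol therefore lies in no rough category. By (P2) and (iii), each rough category of type $S$ has size at most $13\lbar_SN^{-\delta}\leq R_S^{1-\gamma}$, where we used $\gamma=\delta/2$ and $R_S\leq40N$. By (ii) and Eq.~\eqref{eq:range}, each smooth category has size at most $R_S$.

Lemma~\ref{lem:kernel}(a) now gives $\|Q_\iota(\Phi_\iota,\cdot)-P_\iota(\Phi_\iota,\cdot)\|_1\leq\negl$ for every $\iota$. By (i), the representation~\eqref{eq:rep} is valid. Comparing it with Eq.~\eqref{eq:G} and using $\|F_1\|\leq1$, we get
\begin{align}\label{eq:onE}
\|G(M)-F(M)\|\leq(1+\negl)^{q(J+1)^2}-1=\negl\quad\text{on }\mathcal{E}.
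\end{align}

\paragraph{The atypical event.} Off $\mathcal{E}$ the polynomials may be large, so we bound a fourth moment. We always have $\|G(M)\|\leq\prod_\iota\|Q_\iota(\Phi_\iota,\cdot)\|_1$. By Lemma~\ref{lem:kernel}(b) and Eqs.~\eqref{eq:range} and~\eqref{eq:degree}, the product of the factors of type $S$ is at most $1+\negl$ if $M(S)\leq R_S$, and at most $e^{3M(S)/J}$ otherwise. Since $12/J\leq1/10$ and $\lambda(S)\leq R_S/4$,
\begin{align*}
\EE_M\big[e^{12M(S)/J}\,\ind{M(S)>R_S}\big]\leq e^{-R_S/2}\,\EE_Me^{0.6M(S)}\leq e^{-R_S/2+\lambda(S)}\leq e^{-R_S/4}.
\end{align*}
The variables $M(S)$ are independent across types, so $\EE_M\|G(M)\|^4\leq(1+\negl)^q\leq2$. By the Cauchy--Schwarz inequality, $\EE_M[\|G(M)-F(M)\|^2\,\ind{\mathcal{E}^c}]\leq\negl$. Together with Eq.~\eqref{eq:onE}, this proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:taylor}}

It suffices to treat one real coordinate of $G$. We have $\widehat G(\lambda+z)=\EE_M[G(M)e_z(M)]$, where $e_z(M)=\prod_xe^{-z_x}(1+z_x/\lambda_x)^{M_x}$. A direct calculation gives $\EE_M[e_ze_{z'}]=\exp(\sum_xz_xz'_x/\lambda_x)$. Hence the Charlier polynomials $\partial_z^{\mathbf r}e_z|_{z=0}$ are orthogonal, with squared norms $\mathbf r!/\lambda^{\mathbf r}$. The first claim is Bessel's inequality for this system.

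For the second claim, start with a single variable, and change coordinates to $y=(z_x-\lambda_x)/\sqrt{\lambda_x}$. For $g(y)=\sum_rg_ry^r/\sqrt{r!}$, we have
\begin{align}\label{eq:pointwise}
\fock{g}_\rho^2=\sum_r\rho^r|g_r|^2=\EE|g(W)|^2\qquad\text{and}\qquad|g(y)|^2\leq\fock{g}_1^2\,e^{|y|^2},
\end{align}
where $W$ is a centered, rotation-invariant complex Gaussian with $\EE|W|^2=\rho$. Let $T_x$ be Taylor truncation to degree $L$ around the point $y_0$ that corresponds to $\lhat_x$. By (P1), $|y_0|\leq\log N$.

Put $t=1+h/4$. A point $y'$ on the circle $|y'-y_0|=t|y-y_0|$ has $|y'|\leq t|y|+(1+t)|y_0|$, and so $|y'|^2\leq t^3|y|^2+O(\log^2N)$. Cauchy's estimate on this circle gives
\begin{align*}
|g(y)-T_xg(y)|^2\leq\frac{t^{-2L}}{(t-1)^2}\,\fock{g}_1^2\,\exp\big(t^3|y|^2+O(\log^2N)\big).
\end{align*}
For $\rho=1-h$ we have $t^3\rho\leq e^{-h/4}$, so $\EE e^{t^3|W|^2}=(1-t^3\rho)^{-1}=O(1)$. Since $L\geq\log^3N$, it follows that $\fock{g-T_xg}_{1-h}\leq\negl\cdot\fock{g}_1$.

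Thus $T_x$ is within negligible operator norm of the inclusion $I_x$ of the space with norm $\fock{\cdot}_1$ into the space with norm $\fock{\cdot}_{1-h}$, and $I_x$ has norm one. The spaces defined by Eq.~\eqref{eq:fock} are Hilbert tensor products of these one-variable spaces, and operator norms multiply under tensor products. Expanding $\bigotimes_x(I_x+(T_x-I_x))$ gives
\begin{align*}
\Big\|\bigotimes_xT_x-\bigotimes_xI_x\Big\|_{\mathsf{op}}\leq(1+\negl)^{|\Y|}-1=\negl.
\end{align*}
The operator $\bigotimes_xT_x$ agrees on polynomials with the truncation that defines $\Theta$. It then agrees everywhere, because the multivariate form of the pointwise bound in Eq.~\eqref{eq:pointwise} shows that norm convergence implies locally uniform convergence. \qed

\subsubsection{Proof of Lemma~\ref{lem:U}}

Conditionally on $\Fil_{Kb}$, the polynomial $\Theta$ is fixed. Replacing it by $\Theta-v$, we may assume that $v=0$. The statistic $U$ is symmetric in $(Y_j)_{j\in\mathcal{B}}$, is affine in each $Y_j$, and equals $\Theta(z)$ when all its arguments equal $z$. These properties determine it, since a symmetric multilinear map is determined by its values on the diagonal. Taylor's formula at $\lambda$ therefore gives a second expression,
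\begin{align*}
U=\sum_{I\subseteq\mathcal{B}}\frac{1}{(m')_{|I|}}\,\nabla^{|I|}\Theta(\lambda)\big[(\xi_j)_{j\in I}\big].
\end{align*}
For $\Fil_{j-1}$-measurable vectors $V$ and $(V_x)_{x\in\Y}$, Eq.~\eqref{eq:mart} implies
\begin{align*}
\EE\Big[\Big\|V+\sum_x\xi_{j,x}V_x\Big\|^2\,\Big|\,\Fil_{j-1}\Big]\leq\|V\|^2+\sigma\sum_x\lambda_x\|V_x\|^2.
\end{align*}
Apply this to the last block of $\mathcal{B}$. Each resulting coefficient is affine in each earlier block, so we may repeat the step until no blocks remain. We obtain
\begin{align*}
\EE[\|U\|^2\mid\Fil_{Kb}]&\leq\sum_{r\leq\deg\Theta}\binom{m'}{r}\frac{\sigma^r}{(m')_r^2}\sum_{x_1,\ldots,x_r}\lambda_{x_1}\cdots\lambda_{x_r}\|\partial_{x_1}\cdots\partial_{x_r}\Theta(\lambda)\|^2\\
&=\sum_{r\leq\deg\Theta}\frac{\sigma^r}{(m')_r}\sum_{|\mathbf r|=r}\frac{\lambda^{\mathbf r}}{\mathbf r!}\|\partial^{\mathbf r}\Theta(\lambda)\|^2.
\end{align*}
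As $m'\geq(1-h)m$ and $r\leq hm$, we have $\sigma^r/(m')_r\leq\big((1-3h)/(1-2h)\big)^r\leq(1-h)^r$. \qed

\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:markov}.} Let $\omega_s$ be the norm of the $s$-step transition operator on mean-zero functions in $L^2$. Correlations at lag $s$ are at most $\omega_s$, so $\tau\leq1+2\sum_{s\geq1}\omega_s$. By the Markov property, $\alpha(s)\leq\omega_s$. The bound $\omega_s\leq\omega^s$ gives $\tau\leq(1+\omega)/(1-\omega)$. The assumption on $n$ gives $w\geq N^c/(1-\omega)$, and so $\alpha(w)\leq\exp(-N^c)$. Thus Theorem~\ref{thm:main} applies, after enlarging $N_0$.

For the last statement, the total variation distance to stationarity after $s$ steps is at most $d_s=2^{-\lfloor s/\Tmix\rfloor}$ \citep[Chapter 4]{levin}. The centered $s$-step operator has norm at most $2d_s$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, $\omega_s\leq2\sqrt{d_s}$. Summing gives $\tau\leq4\Tmix/(1-2^{-1/2})\leq14\Tmix$, and $w\geq14\Tmix N^c$ makes $\alpha(w)$ negligible. \qed

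\paragraph{Corollary~\ref{cor:minimax}.} Take any i.i.d.\ estimator, project it onto $\Ball$, and average it over all type-preserving permutations. By convexity and the invariance of $\Pcal$ and $\theta$, its worst-case risk does not increase. Theorem~\ref{thm:main} now gives the upper bound. For the lower bound, let $X_t=Z_{\lceil t/T\rceil}$. This sequence has $\tau\leq T$ and $\alpha(s)=0$ for $s\geq T$, so it satisfies Eq.~\eqref{eq:cond-alpha}. It is a function of $\lceil n/T\rceil$ independent draws. \qed

\paragraph{Corollary~\ref{cor:dist}.} For each $x$, the statistic $f=\sqrt{\widehat\pi_x}$ is $2$-invariant, with types $\{x\}$ and $\X\setminus\{x\}$. Set $\widetilde\pi_x=\fw^2$, so that $|\sqrt{\widetilde\pi_x}-\sqrt{\pi_x}|\leq|\fw-\sqrt{\pi_x}|$. Apply Theorem~\ref{thm:main} with $v=\sqrt{\pi_x}$ and sum over $x$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{sec:pf-limits}

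\paragraph{Part (a).} Fix an integer $s>1/\epsilon$ and let $p\to\infty$ through the primes. Let $V$ be the space of polynomials on $\FF_p^s$ of total degree at most $d=\lfloor p/(5\Lambda)\rfloor$. Its dimension $D=\binom{d+s}{s}$ is of order $p^s$. Put $N=4D$ and $\X=\FF_p^s\times\FF_p$, so that $p\leq N^\epsilon$ and $|\X|\leq N^{1+\epsilon}$ for large $p$. For $g\in V$, let $\pi_g$ be uniform on the graph of $g$.

A nonzero element of $V$ vanishes at a uniform point with probability at most $d/p\leq1/2$, by the Schwartz--Zippel lemma. So, until $g$ is determined, each independent draw adds a new linear constraint with probability at least $1/2$. Hence $Z^N$ determines $g$ with probability $1-o(1)$.

Build $X^n$ from independent runs of length $p$. In each run, draw independent uniform $u,u'\in\FF_p^s$ and output $(u+tu',g(u+tu'))$ for $t\in\FF_p$. The sequence has marginals $\pi_g$ and is pairwise independent, so $\tau=1$. Also, $\alpha(p)=0$. Restricted to a line, an element of $V$ is a polynomial of degree at most $d$ in $t$. The evaluations at the observed points therefore span a subspace of the dual space $V^*$ of dimension at most
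\begin{align*}
\lceil n/p\rceil(d+1)=(4/5+o(1))D<D.
\end{align*}
The law of this subspace does not depend on $g$. A uniform element of $V^*$ lies in it with probability at most $1/p$. By averaging, some fixed $\varphi\in V^*$ lies in it with probability at most $1/p$, and this $\varphi$ is necessarily nonzero.

Let $\Pcal=\{\pi_g:\varphi(g)\in\{0,1\}\}$ and $\theta(\pi_g)=\varphi(g)$, and put the uniform prior on $\Pcal$. Whenever $\varphi$ is outside the observed span, the observed values are independent of $\theta$. The Bayes risk is thus at least $(1-1/p)/4$.

\paragraph{Part (b).} There are arbitrarily large $3$-regular graphs whose lazy random walks have $\omega\leq\omega_0$ for a universal $\omega_0<1$ \citep[see][]{hlw}. Take one with vertex set $V$ of size at least $n4^n$, and call two vertices \emph{far} if their distance exceeds $n$. Let $\X=V\times\{0,1\}^V$. For $\theta\in\{0,1\}$, consider all arrays $(y_u)_{u\in V}$ with $y_u\in\{0,1\}^V$ such that
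\begin{align*}
y_u(u')+y_{u'}(u)\equiv\theta\pmod 2\quad\text{whenever $u$ and $u'$ are far.}
\end{align*}
For each array, let $\pi$ be uniform on $\{(u,y_u):u\in V\}$, and let $X^n$ follow the stationary lazy walk on this set.

A ball of radius $n$ has at most $4^n$ vertices. So two independent draws are far with probability at least $1-1/n$, in which case they reveal $\theta$. In contrast, no two vertices of the trajectory are far. If the array is uniform given $\theta$, then the rows at the visited vertices are independent and uniform, for either value of $\theta$. The trajectory is then independent of $\theta$, and the minimax risk is $1/4$. \qed

\section{Discussion}

We showed that the windowing principle of \citet{pmt} applies to every label-invariant statistic, and that its worst-case price is exactly the autocorrelation time. Under a weak mixing condition, the effective sample size defined for averages thus remains correct for inference on large alphabets. It stays correct for statistics that distinguish up to $N^{1-\epsilon}$ types of symbols, and fails at $N^{1+\epsilon}$.

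Several questions remain. The general construction may take exponential time, its exponent $c$ is small, and $N_0$ is very large. It would be useful to know when $\fw$ can be computed from polynomially many calls to $f$, and how long the windows may be. Our targets are functionals of $\pi$. These include the expected missing mass of an independent sample, but not the missing mass of the observed trajectory, and a general theorem for such random targets is open. Finally, we obtain the exact constant for squared error, whereas error probabilities of tests are preserved only up to a factor of four. We do not know what further assumptions would give the exact constant for every bounded loss.

\appendix
\section{Technical lemmas}\label{sec:lemmas}

\subsection{An elementary lemma on default counts}

Recall $\Gamma$ and $C_0$ from Eq.~\eqref{eq:constants}, and the function $a(\cdot)$ from Eq.~\eqref{eq:default}.

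\begin{lemma}\label{lem:default}
There is $C_1\geq1$, depending only on $h$, with the following property. Let $K\geq1$, $\lambda>0$, $y\geq0$ and $j\in\Nz$ satisfy $|y-\lambda|\vee|j-\lambda|\leq\Gamma\sqrt{K(\lambda\vee K)}$. Then $\Bin(j,1-h)$ gives mass at least $e^{-C_1K}/(j+1)$ to $a(y)$.
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $h$. The hypothesis gives $\lambda\leq y+(\lambda\vee K)/2+\Gamma^2K/2$, and so $\lambda\vee K\leq2y+\Gamma^2K$. Consequently,
\begin{align*}
|j-y|\leq2\Gamma\sqrt{K(2y+\Gamma^2K)}.
\end{align*}
If $y<C_0K$, then $a(y)=0$ and $j=O(K)$, so the mass is $h^j=e^{-O(K)}$.

If $y\geq C_0K$, then $|j-y|\leq4\Gamma\sqrt{Ky}\leq hy/4$. Writing $a=a(y)$, we get $a\leq j$, $j\geq y/2$ and $|a-(1-h)j|\leq5\Gamma\sqrt{Ky}$. The law $\Bin(j,a/j)$ has its mode at $a$, where its mass is at least $1/(j+1)$. Changing the success probability to $1-h$ multiplies this mass by $\exp(-j\,\mathsf{KL}(a/j\,\|\,1-h))$. Bounding the Kullback--Leibler divergence by the chi-squared divergence,
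\begin{align*}
j\,\mathsf{KL}(a/j\,\|\,1-h)\leq\frac{(a-(1-h)j)^2}{jh(1-h)}\leq\frac{50\Gamma^2K}{h(1-h)}=O(K),
\end{align*}
as required.
\end{proof}

\subsection{A lemma on polynomial kernels}

Recall that $0<\gamma\leq1/8$ is a constant depending only on $\epsilon$.

\begin{lemma}\label{lem:kernel}
Let $R\in[N^{\epsilon/2},40N]$ be an integer, and let $\eta=0$ or $\eta\in[R^{-1/4},1/2]$. There are real polynomials $t\mapsto Q(t,s)$, $s\in\Nz$, of degree at most $D=R^{1-\gamma/2}\log^4N$, only finitely many of them nonzero, such that the following hold for $t\in\Nz$.

\noindent(a) We have $\|Q(t,\cdot)-\Bin(t,1-\eta)\|_1\leq\negl$ for $t\leq R$ if $\eta>0$, and for $t\leq R^{1-\gamma}$ if $\eta=0$.

\noindent(b) We have $\|Q(t,\cdot)\|_1\leq1+\negl$ for $t\leq R$, and $\|Q(t,\cdot)\|_1\leq e^{3Dt/R}$ for $t>R$.
\end{lemma}

\begin{proof}
We first build a random estimate of $t$ whose law is polynomial in $t$. This is the output law of quantum counting \citep{bhmt}, which we describe directly. We then expand around the estimate.

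\medskip\noindent\emph{Step 1: Approximate counting.} Let $p=\lceil24\pi R^{1-\gamma/2}\rceil$; in this proof $\pi$ is the circle constant. Define the Fej\'er kernel $\mathcal{K}(u)=|p^{-1}\sum_{r=0}^{p-1}e^{\mathrm{i}ru}|^2$ and the nodes $\vartheta_k=2\pi k/p$ for $0\leq k<p$. By Parseval's identity, $\sum_k\mathcal{K}(\vartheta-\vartheta_k)=1$ for every $\vartheta$. Given a real $t\in[0,R]$, write $t=R\sin^2(\vartheta/2)$, draw $k$ with probability $\mathcal{K}(\vartheta-\vartheta_k)$, and output $\widehat t=R\sin^2(\vartheta_k/2)$.

The probability of each value of $\widehat t$ is a trigonometric polynomial in $\vartheta$ of degree less than $p$. It is even, by the symmetry $k\mapsto-k$ modulo $p$. Hence it is a polynomial of degree less than $p$ in $\cos\vartheta=1-2t/R$.

For $|u|\leq\pi$ we have $\mathcal{K}(u)\leq\pi^2/(pu)^2$. So the nodes at circular distance more than $6\pi/p$ from $\vartheta$ have total probability at most $\frac12\sum_{r\geq3}r^{-2}<1/4$. With probability at least $3/4$, then,
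\begin{align}\label{eq:count}
\big|\sqrt{\widehat t}-\sqrt t\,\big|\leq3\pi\sqrt R/p\leq R^{-(1-\gamma)/2}/8.
\end{align}
Let $r_1$ be the smallest odd integer with $r_1\geq\log^3N$. By Hoeffding's inequality, the median of $r_1$ independent copies satisfies Eq.~\eqref{eq:count} except with probability $e^{-r_1/8}$. Round the median to the nearest integer $s$, and let $Q_0(t,\cdot)$ be the law of $s$. Its entries are polynomials in $t$ of degree less than $pr_1$.

If $t\leq R$ is an integer and the median satisfies Eq.~\eqref{eq:count}, then
\begin{align}\label{eq:success}
|s-t|\leq R^{\gamma/2},\qquad\text{and}\qquad s=t\ \text{ if } t\leq R^{1-\gamma}.
\end{align}
Indeed, the median is then within $\frac14\sqrt{t/R^{1-\gamma}}+\frac1{64}$ of $t$. For $\eta=0$ we take $Q=Q_0$. This proves part (a) and the first half of part (b) in that case.

\medskip\noindent\emph{Step 2: Newton expansion.} Suppose $\eta>0$. Let $\beta$ be the Bernoulli law with mean $1-\eta$, and let $\mathsf{e}$ be the point mass at $0$. Products and powers of measures denote convolutions, so $\Bin(t,1-\eta)=\beta^t$. For an integer $s\in[0,R]$, put $s'=s$ if $s\leq R^{1-\gamma}/2$, and $s'=s-\lceil R^{\gamma/2}\rceil$ otherwise. With $r_0=\lceil\log N\rceil$, define
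\begin{align*}
\nu_{t,s}=\sum_{r=0}^{r_0}\binom{t-s'}{r}\beta^{s'}(\beta-\mathsf{e})^r,\qquad Q(t,\cdot)=\sum_sQ_0(t,s)\,\nu_{t,s}.
\end{align*}
Here the binomial coefficient is read as a polynomial in $t$. The entries of $Q$ have degree at most $pr_1+r_0\leq D$, and only finitely many are nonzero. For all real $t\in[0,R]$ we have the crude bound
\begin{align}\label{eq:crude}
\|\nu_{t,s}\|_1\leq\sum_{r=0}^{r_0}\big(2(R+r_0)\big)^r\leq e^{O(\log^2N)}.
\end{align}

Fix an integer $t\leq R$. The values of $s$ that violate Eq.~\eqref{eq:success} contribute at most $e^{-r_1/8+O(\log^2N)}=\negl$ to $\|Q(t,\cdot)-\beta^t\|_1$. Suppose instead that Eq.~\eqref{eq:success} holds. If $s\leq R^{1-\gamma}/2$, then $t\leq R^{1-\gamma}$, so $s'=s=t$ and $\nu_{t,s}=\beta^t$.

Otherwise, $0\leq t-s'\leq3R^{\gamma/2}$ and $s'\geq R^{1-\gamma}/3$. By the binomial theorem, the series defining $\nu_{t,s}$ equals $\beta^t$ when it is continued to $r=t-s'$. To bound its $r$-th term for $1\leq r\leq t-s'$, let $k=\lfloor s'/r\rfloor\geq R^{1-3\gamma/2}/10$. The law $\beta^k$ is unimodal, with largest atom $O((\eta k)^{-1/2})$. Therefore
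\begin{align*}
\|\beta^k(\beta-\mathsf{e})\|_1=O\big((\eta k)^{-1/2}\big)=O\big(R^{3\gamma/4-3/8}\big).
\end{align*}
Since $\|\beta^{s'}(\beta-\mathsf{e})^r\|_1\leq\|\beta^k(\beta-\mathsf{e})\|_1^r$ and $\binom{t-s'}{r}\leq(3R^{\gamma/2})^r$, the $r$-th term has norm at most $\big(O(R^{5\gamma/4-3/8})\big)^r\leq R^{-r/8}$. It follows that $\|\nu_{t,s}-\beta^t\|_1\leq R^{-r_0/8}=\negl$. This proves part (a), which implies the first half of part (b).

\medskip\noindent\emph{Step 3: Growth.} In both cases, $\|Q(t,\cdot)\|_1\leq e^{O(\log^2N)}\leq e^D$ for all real $t\in[0,R]$, using Eq.~\eqref{eq:crude} when $\eta>0$. By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $D$ that is bounded by $1$ on $[0,R]$ is bounded by $(4t/R)^D$ at $t>R$. Apply this to $\sum_s\pm Q(t,s)$ for each choice of signs. For $t>R$ we get $\|Q(t,\cdot)\|_1\leq e^D(4t/R)^D\leq e^{3Dt/R}$, which completes the proof.
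\end{proof}

\end{document}
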